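\documentclass[onecolumn,aps,nofootinbib,tightenlines,12pt,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Hierarchy of Adaptive Rounds in\\Stein's Lemma for Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When two finite-dimensional quantum channels are discriminated at a fixed type~I error $\eps\in(0,1)$, adaptive and parallel strategies are known to have the same type~II error exponent, the amortized relative entropy $D$. We show that their error probabilities can still differ by a stretched-exponential factor, and that every further round of adaptivity can contribute another such factor. Our results hold for pairs of channels that have invertible Choi operators and satisfy a non-degeneracy condition; we call these pairs regular. First, for a regular pair the optimal adaptive type~II error $\beta$ after $n$ calls obeys $-\log\beta=nD+\sqrt{nv}\,\Phi^{-1}(\eps)+O(\log^6n)$, with a dispersion $v>0$. Second, if the calls are made in a fixed number $r$ of rounds of predetermined sizes, then the best strategy falls short of this value by $n^{1/(r+2)}$, up to a logarithmic factor. In particular, the parallel error exceeds the adaptive error by a factor $\exp(n^{1/3+o(1)})$. Third, the regular pairs form an open set, which contains an explicit pair of four-outcome qubit measurements. It remains open whether almost every pair is regular. Our proofs are based on a holomorphic family of Stinespring operators connecting the two channels.
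\end{abstract}

\maketitle

\section{Introduction}

The asymmetric discrimination of two quantum states is understood well beyond the leading order. At a fixed type~I error, the negative logarithm of the optimal type~II error grows at a rate given by the relative entropy~\cite{HP91,ON00}, with a Gaussian correction of order $\sqrt n$ and a logarithmic remainder~\cite{TH13,Li14}.

For channels, the discriminator may also let later inputs depend on earlier outputs~\cite{CDP08}. Such adaptive strategies help for finitely many calls~\cite{HHLW10} and in the symmetric Chernoff setting~\cite{SHW22}, but they do not improve the Stein exponent of classical channels~\cite{Hayashi09}. Wilde, Berta, Hirche, and Kaur~\cite{WBHK} introduced the amortized channel divergence to bound their power. They suspected that adaptivity does help in the quantum Stein setting, possibly already for two measurements.

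At the level of exponents, adaptive strategies turned out to be no better than parallel ones. The two Stein exponents are the amortized and the regularized relative entropy~\cite{WW19}, and these coincide~\cite{FFRS20}. The strong converse exponents coincide as well~\cite{FF21}, and the common Stein exponent was recently shown to apply at every fixed type~I error~\cite{GJL26,WY26,SS26,ZW26}. These results determine the error probability up to a factor $e^{o(n)}$. On finer scales, Ref.~\cite{BDSW24} converts adaptive strategies into longer parallel ones. For an alternative with invertible Choi operator, Xu and Fang~\cite{XF26} approximate the regularized relative entropy to accuracy $\eta$ with blocks of length $\widetilde O(\eta^{-3/2})$, which corresponds to a total loss of at most about $n^{1/3}$. Neither result decides whether parallel strategies lose anything against adaptive ones.

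In this paper we show that they do for a non-empty open set of channel pairs, and we determine how the loss depends on the amount of adaptivity. Let $\beta_{n,r}(\eps)$ be the least type~II error at type~I error $\eps$ when $n$ calls are made in $r$ rounds of predetermined sizes. For the \emph{regular} pairs of Definition~\ref{def:regular}, and for fixed $r$ and $\eps$, we prove that
\begin{align}
-\log\beta_{n,r}(\eps)&=nD+\sqrt{nv}\,\Phi^{-1}(\eps)-n^{1/(r+2)+o(1)},\\
-\log\beta_{n,n}(\eps)&=nD+\sqrt{nv}\,\Phi^{-1}(\eps)+O(\log^6n).
\end{align}
Here $D$ is the amortized relative entropy, $v>0$ is a dispersion, and $\Phi$ is the standard normal distribution function. Parallel strategies thus lose about $n^{1/3}$, two rounds lose about $n^{1/4}$, and so on. To our knowledge, this is the first such hierarchy in the Stein setting. It occurs for an explicit pair of qubit measurements and for all pairs of channels near it. In this refined sense, the suspicion of~\cite{WBHK} is correct. The stability under perturbations distinguishes the effect from the feedback gains known in classical coding when several inputs are exactly tied~\cite{WSA20}.

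The mechanism is as follows. A regular pair comes with a curve of channels $\cN_t$ through the null hypothesis and a curve of input states $\rho_t$. We show that a nearly optimal protocol, when it is run on $\cN_t$ with $t$ small, must feed this channel with inputs close to $\rho_t$. It therefore has to estimate $t$ from its earlier outputs, and the precision of this estimate limits the size of the next round. Conversely, we give a protocol that stores all of its evidence in the momentum of a single particle, whose position selects the input and is recentred between rounds.

Several ingredients have precedents. Complex interpolation was applied to sandwiched R\'enyi divergences by Beigi~\cite{Beigi13}, and decompositions of Stinespring operators underlie~\cite{Gour26,GJL26,WY26}. Operator inequalities of the form~\eqref{eq:renyi+}, together with spectral localization, are used by Schmitt and Sutter~\cite{SS26}. Xu and Fang~\cite{XF26} relate non-additivity to the motion of the input marginal under a modular flow, which is a precursor of our condition $\dot\rho_0\neq0$. Our holomorphic families resemble Lempert's stationary discs~\cite{Lempert81}, and the particle is modelled on the weights used in quantum thermodynamics~\cite{Aberg14,SSP14}.

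We do not prove that almost every pair is regular, and our upper and lower bounds on the loss differ by a logarithmic factor.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:settings} describes the protocols. Section~\ref{sec:frames} introduces our main tool. We prove converse bounds in Section~\ref{sec:converse}, and the matching protocol and the main theorem in Section~\ref{sec:main}. Section~\ref{sec:examples} gives the example and its stability, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation}\label{sec:notation}

\subsection{Setup}

Logarithms are natural, $\|\cdot\|$ is the operator or vector norm, and $\|\cdot\|_p$ is the Schatten norm. We omit identity operators and maps in tensor products, write $\cN^\dagger$ for the adjoint of a channel, and write $X^{-\dagger}$ for $(X^{-1})^\dagger$. The letter $\xi$ denotes a standard normal variable that is independent of everything else. Positive constants $c,C$ may change from line to line. They depend only on $\eps$, the channels, and the frame introduced below.

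Let $\cN$ and $\cM$ be channels between finite-dimensional systems $A$ and $B$. We assume throughout that the Choi operator of $\cM$ is invertible, and we fix a Stinespring isometry $W:A\to BE$ of $\cM$ with $|E|=|A||B|$. Its Kraus operators form a basis of the operators from $A$ to $B$. Hence $T\mapsto TW$ is a linear bijection from the space $\cL(E)$ of operators on $E$ onto the operators from $A$ to $BE$.

\subsection{Holomorphic functions on a strip}

A bounded holomorphic function $f$ on the strip $0<\re w<1$ has boundary values almost everywhere on the left line $w=it$ and the right line $w=1+it$. For $s\in(0,1)$ we have $f(s)=\int f\,d\mu_s$, where $\mu_s$ is the harmonic measure. Its densities on the left and right lines are
\begin{equation}
p_s(t)\coloneqq\frac{\sin\pi s}{2(\cosh\pi t-\cos\pi s)}\qquad\text{and}\qquad\frac{\sin\pi s}{2(\cosh\pi t+\cos\pi s)},
\end{equation}
with masses $1-s$ and $s$. For $0<s\le b\le1/2$, these formulas give
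\begin{equation}\label{eq:poisson}
\int\min\{t^2,1\}\,p_s(t)\,dt\le Cs,\qquad\mu_b\le\frac{2b}{s}\,\mu_s,\qquad p_b(t)\ge\frac cb\quad\text{for }|t|\le b.
\end{equation}
A bounded holomorphic matrix function that is Hermitian on both lines is constant.

We use the following form of the Wiener--Masani theorem~\cite{WM57}. If $P$ is a measurable matrix function on the two lines with $I/2\le P\le2I$, then there is a bounded holomorphic function $H$, with bounded inverse, such that $H^\dagger H=P$ almost everywhere on the lines.

\section{Settings for channel discrimination in rounds}\label{sec:settings}

\subsection{Protocols}

An $r$-round protocol with $n$ calls has fixed round sizes $m_1+\dots+m_r=n$, where $m_j\ge0$. In round $j$, the discriminator applies an arbitrary channel to all systems in their possession, producing a memory and $m_j$ copies of $A$. Each copy is then sent through the unknown channel. The protocol ends with a test $\{Q,I-Q\}$, where $Q$ indicates $\cN$. The case $r=1$ is the parallel setting, and $r=n$ is the general adaptive setting of~\cite{WBHK}.

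The memory is unrestricted. By enlarging it, we can take all operations to be isometries and $Q$ to be a projection. Only a finite-dimensional subspace of the memory is then ever reached, so we may assume in converse proofs that the memory is finite. We write $\bP_\cN,\bE_\cN$ and $\bP_\cM,\bE_\cM$ for probabilities and expectations under the two hypotheses.

\subsection{Asymmetric setting -- Stein}

For $\eps\in(0,1)$, let $\beta_{n,r}(\eps)$ be the infimum of $\bE_\cM Q$ over $r$-round protocols with $n$ calls and $\bE_\cN Q\ge1-\eps$. For every $\eps$, both $-\frac1n\log\beta_{n,1}(\eps)$ and $-\frac1n\log\beta_{n,n}(\eps)$ converge to the amortized relative entropy~\cite{WW19,FFRS20,WY26}
\begin{equation}\label{eq:amortized}
D^{\mathcal A}(\cN\|\cM)\coloneqq\sup_{\rho_{RA},\sigma_{RA}}\big[D(\cN(\rho)\|\cM(\sigma))-D(\rho\|\sigma)\big]=\sup_n\frac1nD(\cN^{\otimes n}\|\cM^{\otimes n}).
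\end{equation}
The last expression shows that $D^{\mathcal A}$ is lower semicontinuous in the pair of channels.

\section{Frames for pairs of quantum channels}\label{sec:frames}

\subsection{Frames and regular pairs}

\begin{definition}[Frame]
A frame for $(\cN,\cM)$ is a function $T$ with values in $\cL(E)$ such that $T$ and $T^{-1}$ are bounded and holomorphic on a strip $-\eta<\re w<1+\eta$ with $\eta>0$, and such that $F(w)\coloneqq T(w)W$ has the following properties.
\begin{itemize}
\item[(F1)] For all real $t$, the operator $T(1+it)$ is unitary and $F(it)$ is an isometry. Writing $\cN_t$ and $\hN_t$ for the channels to $B$ and to $E$ defined by $F(it)$, we have $\cN_0=\cN$.
\item[(F2)] There are a state $\theta>0$ on $E$ and states $\rho_t>0$ on $A$ with $\hN_t(\rho_t)=\theta$ for all $t$.
\item[(F3)] With $V\coloneqq F(0)$, we have $V^\dagger F'(0)=-\frac D2I$ for some real number $D$.
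\end{itemize}
The dispersion of the frame is $v\coloneqq\|(2F'(0)+DV)\rho_0^{1/2}\|_2^2$.
\end{definition}

If $A$ is trivial, then the channels are states $\rho$ and $\sigma$. For $\rho>0$, a frame is given by the vectors $F(w)=\sigma^{w/2}\rho^{-w/2}|\rho\rangle$, where $|\rho\rangle$ purifies $\rho$. In this case $\cN_t$ is the orbit of $\rho$ under the modular flow of $\sigma$, and $D$ and $v$ are the relative entropy and its variance.

For every $\Lambda\in\cL(A)$ there is $Y\in\cL(E)$ with $YF(it)=F(it)\Lambda$ and $\|Y\|\le C\|\Lambda\|$. Thus $\hN_t^\dagger$ is onto, $\hN_t$ is injective, and $\rho_t$ is real-analytic in $t$.

\begin{definition}[Regular pair]\label{def:regular}
The pair $(\cN,\cM)$ is regular if the Choi operator of $\cM$ is invertible and there is a frame with the following properties.
\begin{itemize}
\item[(R1)] The only Hermitian operators lying in the range of every $\hN_t$ are the multiples of $\theta$.
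\item[(R2)] The derivatives $\dot\rho_0$ and $\dot\cN_0$ at $t=0$ are both non-zero.
\end{itemize}
\end{definition}

Until the end of Section~\ref{sec:main}, we fix a regular pair and such a frame. The Choi operator of $\cN$ is then invertible too.

\subsection{Properties of frames}

We write $\langle Y\rangle\coloneqq\tr[\theta Y]$ and
\begin{equation}
G(w)\coloneqq e^{wD/2}\,T(w)T(0)^{-1}=I+wG_1+w^2G_2+O(|w|^3),
\end{equation}
so that $F(w)=e^{-wD/2}G(w)V$.

\begin{lemma}[Moments]\label{lem:moments}
We have $V^\dagger G_1V=0$ and $\langle G_1^\dagger G_1\rangle=\langle G_1^2\rangle=2\langle G_2\rangle=v/4>0$.
\end{lemma}

\begin{proof}
The first claim is (F3), and $\langle G_1^\dagger G_1\rangle=v/4$ is the definition of $v$. If $v=0$, then $G_1=0$ and $\dot\cN_0=0$, contrary to (R2).

By (F2), $G(it)^{-1}\theta\,G(it)^{-\dagger}=\hN_0(\rho_t)$. The trace of this operator against $G_1$ vanishes. Differentiating at $t=0$ gives $\langle G_1^2\rangle=\langle G_1^\dagger G_1\rangle$.

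Finally, consider the bounded holomorphic function $\langle T'(w)T(w)^{-1}\rangle$. It is real on the right line, where $T$ is unitary. On the left line it equals $\tr[\rho_tF(it)^\dagger F'(it)]$, which is real because $F(it)$ is an isometry for all $t$. So the function is constant. Its derivative at zero is $\langle2G_2-G_1^2\rangle$.
\end{proof}

We next deform the frame. Call a bounded holomorphic function $H$ with values in $\cL(E)$ \emph{admissible} if $H(1+it)$ is unitary and $H(it)F(it)$ is an isometry for almost all $t$. Let $\cK_t$ be the space of Hermitian operators $Y$ with $F(it)^\dagger YF(it)=0$, and let $\theta^\perp$ be the space of Hermitian operators with $\langle Y\rangle=0$. Then $\cK_t=G(it)^{-\dagger}\cK_0G(it)^{-1}$, and (R1) says that the spaces $\cK_t$ together span $\theta^\perp$.

\begin{lemma}[Deformation]\label{lem:deform}
There is $\lambda_0>0$ with the following property. Let $0<s\le1/2$, and let $Y_1\in\cK_0$ and $Y_2\in\theta^\perp$ have norm at most $\lambda\le\lambda_0$. Then there is an admissible $H$ with $H(s)>0$ such that:
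\begin{itemize}
\item[(i)] $H(s)^2\ge(1-Cs\lambda^2)(I+Y_1+sY_2)$.
\item[(ii)] For $s\le b\le1/2$, we have $\int\|H-I\|^2d\mu_b\le C\lambda^2$, and $H(b)^\dagger H(b)\le I+Y_1+bY_2'$ for some $Y_2'\in\theta^\perp$ of norm at most $C\lambda$.
\item[(iii)] $H(it)^\dagger H(it)=I+G(it)^{-\dagger}Y_1G(it)^{-1}$ for almost all $t$ in a fixed neighbourhood of zero.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a basis of $\theta^\perp$ whose elements lie in spaces $\cK_{t_a}$, and extend them to continuous functions $X_a(t)\in\cK_t$. For short compact intervals $I_a\not\ni0$ near $t_a$, the integrals $\int_{I_a}X_a$ still form a basis. Consider linear combinations of the functions $1_{I_a}X_a\,s/p_s$. For every $Y\in\theta^\perp$, one of them is a function $X(t)\in\cK_t$ with
\begin{equation}
\int X(t)p_s(t)\,dt=sY,\qquad\|X(t)\|\le C\|Y\|.
\end{equation}

Put $Y_1(t)\coloneqq1_{|t|\le1}G(it)^{-\dagger}Y_1G(it)^{-1}$. By Taylor expansion, \eqref{eq:poisson}, and the evenness of $p_s$, the operator $\int Y_1(t)p_s(t)dt-Y_1\in\theta^\perp$ has norm at most $Cs\lambda$. Let $P\coloneqq I+Y_1(t)+X(t)$ on the left line and $P\coloneqq I$ on the right line. We can choose $X=O(\lambda)$ so that
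\begin{equation}
\bar P\coloneqq\int P\,d\mu_s=I+Y_1+sY_2,\qquad\text{and then}\qquad\int\|P-\bar P\|^2d\mu_s\le Cs\lambda^2.
\end{equation}
Let $H$ be a Wiener--Masani factor of $P$, multiplied on the left by a constant unitary so that $H(s)>0$. It is admissible and satisfies (iii).

The Cauchy--Schwarz inequality for $H^{-1}$ gives $H(s)^{-2}\le\int P^{-1}d\mu_s\le\bar P^{-1}+Cs\lambda^2I$, which implies (i). It follows that
\begin{equation}
\int(H-H(s))^\dagger(H-H(s))\,d\mu_s=\bar P-H(s)^2\le Cs\lambda^2I,
\end{equation}
and $H(s)=I+O(\lambda)$. Together with~\eqref{eq:poisson}, this gives the first part of (ii). The second part follows from $H(b)^\dagger H(b)\le\int P\,d\mu_b$ and the above estimates with $b$ in place of $s$.
\end{proof}

\subsection{Chain inequalities on both sides of order one}

In the following, $R$ is an arbitrary finite reference system.

\begin{lemma}[Interpolation]\label{lem:interp}
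Let $\widetilde T$ be bounded and holomorphic, with $\|\widetilde T(it)W\|\le1$ and $\|\widetilde T(1+it)\|\le1$ almost everywhere. Then $\|Z^{s/2}\,\widetilde T(s)W\,\cM^\dagger(Z)^{-s/2}\|\le1$ for all $s\in(0,1)$ and $Z>0$ on $RB$.
\end{lemma}

\begin{proof}
The function $Z^{w/2}\widetilde T(w)W\cM^\dagger(Z)^{-w/2}$ is a contraction on the left line. It is also one on the right line, because $\widetilde T$ commutes with $Z$ and $W^\dagger ZW=\cM^\dagger(Z)$.
\end{proof}

\begin{prop}\label{prop:renyi}
There is $s_0>0$ such that, for $0<s\le s_0$ and all $Z>0$ on $RB$,
\begin{align}
\cN^\dagger(Z^s)&\le e^{sD+s^2v/2+Cs^3}\,\cM^\dagger(Z)^s,\label{eq:renyi+}\\
\cN^\dagger(Z^{-s})&\ge e^{-sD+s^2v/2-Cs^3}\,\cM^\dagger(Z)^{-s}.\label{eq:renyi-}
\end{align}
\end{prop}

\begin{proof}
Let $\Gamma_+\coloneqq G(s)^{-1}$ and $\Gamma_-\coloneqq(I+2sG_1)G(s)^{-1}$. Then
\begin{equation}
\Gamma_\pm=I\mp sG_1+s^2(\pm G_1^2-G_2)+O(s^3),
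\end{equation}
and Lemma~\ref{lem:moments} gives $\langle\Gamma_\pm^\dagger\Gamma_\pm\rangle=1\pm s^2v/2+O(s^3)$. After division by this number, $\Gamma_\pm^\dagger\Gamma_\pm$ has the form $I+Y_1+sY_2$, with $Y_1=\mp s(G_1+G_1^\dagger)\in\cK_0$ and $Y_2\in\theta^\perp$ of norm $O(s)$. Lemma~\ref{lem:deform} with $\lambda=Cs$ provides admissible functions $H_\pm$ with
\begin{equation}\label{eq:Hpm}
\Gamma_\pm^\dagger\Gamma_\pm\le e^{\pm s^2v/2+Cs^3}H_\pm(s)^2.
\end{equation}
Put $V_\pm\coloneqq e^{sD/2}\Gamma_\pm F(s)$. Lemma~\ref{lem:interp} for $H_\pm T$ shows that $\Xi_\pm\coloneqq Z^{s/2}V_\pm\cM^\dagger(Z)^{-s/2}$ satisfies $\|\Xi_\pm\|^2\le e^{sD\pm s^2v/2+Cs^3}$. Since $V_+=V$, this proves~\eqref{eq:renyi+}. Since $V_-=(I+2sG_1)V$, we have $V_-^\dagger V=I$ and hence $\cM^\dagger(Z)^{-s/2}=\Xi_-^\dagger Z^{-s/2}V$. This proves~\eqref{eq:renyi-}.
\end{proof}

\section{Converse bounds}\label{sec:converse}

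\subsection{Gaussian bound for all adaptive protocols}

We first pass from exponential functions to the smoothed step functions
\begin{equation}
u_\sigma(x)\coloneqq\bE\,\frac1{1+e^{-x-\sigma\xi}}.
\end{equation}
The map $Z\mapsto u_\sigma(\log Z)$ is a mixture of maps $Z\mapsto Z(Z+a)^{-1}$ with $a>0$. It is therefore operator monotone and operator concave. The next lemma is proved in Appendix~\ref{app:step}.

\begin{lemma}[One call]\label{lem:step}
Let $K=C_0\log n$ with a sufficiently large constant $C_0$. For all large $n$, all $\sigma\ge K^3$, and all $Z>0$ on $RB$,
\begin{equation}
\cN^\dagger\big(u_\sigma(\log Z)\big)\le u_{\sqrt{\sigma^2+v}}\Big(\log\cM^\dagger(Z)+D+\frac{CK^5}{\sigma^2}+\frac Cn\Big)+n^{-4}.
\end{equation}
\end{lemma}

Consider an adaptive protocol with $k$ calls, and an operator $Z_k>0$ on the discriminator's final system. Let $Z_j$ be the operator obtained by evolving $Z_k$ backwards, in the Heisenberg picture and under $\cM$, to the time just after call $j$. Then $\bE_\cM Z_j$ equals the number $Z_0$ for all $j$. Put $L_j\coloneqq\log Z_j$. Inside probabilities, $L_j$ denotes the outcome obtained by stopping after $j$ calls and measuring $L_j$.

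\begin{prop}[Gaussian domination]\label{prop:gauss}
There is $\kappa_n=C\log^6n$ such that, for all large $n$, all $0\le j\le k\le n$, and all real $\gamma$,
\begin{equation}
\bP_\cN(L_k\ge\gamma)\le\bP_\cN\Big(L_j+(k-j)D+\sqrt{(k-j)v}\,\xi+\kappa_n\ge\gamma\Big)+n^{-2}.
\end{equation}
\end{prop}

\begin{proof}
Let $\sigma_i^2\coloneqq K^6+iv$. The function $u_{\sigma_0}$ is the distribution function of a variable whose modulus exceeds $K^4$ with probability at most $n^{-4}$. Hence
\begin{equation}
1_{x\ge0}\le u_{\sigma_0}(x+K^4)+n^{-4},\qquad u_{\sigma_i}(x)\le\bP(x+\sqrt{iv}\,\xi+K^4\ge0)+n^{-4}.
\end{equation}
Between these two bounds, go backwards through the protocol. At each call apply Lemma~\ref{lem:step}, absorbing the current shift by rescaling $Z$. At each operation of the discriminator apply the operator Jensen inequality. Apart from the terms $D$, the shifts add up to at most $2K^4+C+CK^5\sum_{i<n}\sigma_i^{-2}=O(\log^6n)$.
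\end{proof}

\subsection{Bound for a limited number of rounds}

The next proposition shows that a protocol with few rounds cannot nearly saturate~\eqref{eq:renyi+} for long.

\begin{prop}\label{prop:rounds}
Let $s>0$ be sufficiently small, $ks^2\le1$, and $\delta\ge1$. Suppose that an $r$-round protocol with $k$ calls ends with an observable $L$ such that
\begin{equation}
\bE_\cM e^L\le1,\qquad\bE_\cN e^{sL}\ge(1-s\delta)\,e^{k(sD+s^2v/2)}.
\end{equation}
Then $k\le(C\delta)^{r+2}$, where $C$ does not depend on $r$.
\end{prop}

\begin{proof}
We use a small constant $c_1$ and a large constant $C_1$. The constants in Steps 1--3 do not depend on them. Put $b\coloneqq c_1/\delta$. We may assume $s\le b$, since otherwise $k\le(\delta/c_1)^2$. We show that a round of $m$ calls, preceded by $k'$ calls, satisfies
\begin{equation}\label{eq:growth}
m\le C\delta\max\{\delta^2,k'\}.
\end{equation}
The proposition then follows by induction over the rounds. Put
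\begin{equation}
\vartheta\coloneqq\sqrt{b/m},\qquad t_0\coloneqq\frac{C_1}{m\vartheta}=\frac{C_1}{\sqrt{mb}}.
\end{equation}
We may assume $m\ge C_1^2b^{-3}$, since otherwise \eqref{eq:growth} holds. Then $s\le t_0\le b$.

\emph{Step 1: the environment is nearly stationary.} Let $H=H_+$ be the function in~\eqref{eq:Hpm}. Let $\Psi(w)$ be the final vector of the isometric protocol when every call is replaced by $H(w)F(w)$, and put $\Theta(w)\coloneqq e^{wL/2}\Psi(w)$. On the left line $\|\Theta\|=1$. On the right line $\|\Theta\|^2=\bE_\cM e^L\le1$. Thus $\|\Theta\|\le1$ on the strip. This remains true if different calls use different admissible functions.

By~\eqref{eq:Hpm} and the hypothesis, $\|\Theta(s)\|^2\ge(1-s\delta)e^{-Cks^3}\ge1-Cs\delta$. Let $\Omega\coloneqq\Theta(s)/\|\Theta(s)\|$ and $h\coloneqq1-\re\langle\Omega,\Theta\rangle$. The function $h$ is harmonic, with $\|\Theta-\Omega\|^2\le2h$ and $h(s)\le Cs\delta$. By~\eqref{eq:poisson}, both $h(b)$ and $h(t_0)$ are at most $Cc_1$. We now apply Markov's inequality to $\int h\,d\mu_{t_0}$ and to the integral in Lemma~\ref{lem:deform}(ii). For small $c_1$, this yields points $t_\pm\in\pm[t_0/2,t_0]$, outside the exceptional null sets, with
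\begin{equation}\label{eq:close}
\|\Theta(it_\pm)-\Theta(b)\|\le\tfrac1{20},\qquad\|H(it_\pm)-I\|\le Cs.
\end{equation}

\emph{Step 2: the environment is concentrated.} For an operator $Y$ on one system, let $\bar Y$ be the sum of its copies over the $m$ calls of the round. Let $Y\in\theta^\perp$ with $\|Y\|\le1$. Lemma~\ref{lem:deform}(ii) gives $H(b)=I+O(s)$ and
\begin{equation}
H(b)^\dagger e^{\vartheta Y}H(b)\le\big(1+C\vartheta s+C\vartheta^2\big)\big(I+Y_1+b(Y_2'+\vartheta Y/b)\big).
\end{equation}
Apply Lemma~\ref{lem:deform}(i) at the point $b$ with $\lambda=C(s+\vartheta/b)$, which is small. The right side is then at most $e^{C/m}\widetilde H(b)^2$ for an admissible $\widetilde H$, because $s^2\le1/m$ and $\vartheta^2/b=1/m$. Using $\widetilde H$ for the calls of this round and $H$ for all others, the bound $\|\Theta\|\le1$ of Step~1 gives $\|e^{\vartheta\bar Y/2}\Theta(b)\|\le C$. The same holds for $-Y$. Hence
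\begin{equation}\label{eq:concentration}
\|\bar Y\Theta(b)\|\le C\|Y\|/\vartheta\qquad\text{for all }Y\in\theta^\perp.
\end{equation}

\emph{Step 3: the input follows $\rho_t$.} Let $\Lambda\coloneqq\dot\rho_0$ and $a(t)\coloneqq\tr[\rho_t\Lambda]$, so that $a'(0)>0$ by (R2). Define $\tau$ by $\tau m\,(a(t_+)-a(t_-))=\pi$. Then $0<\tau\le C\vartheta/C_1$.

Fix $t\in\{t_+,t_-\}$. Choose a Hermitian $Y$ with $F(it)^\dagger YF(it)=\Lambda-a(t)I$ and $\|Y\|\le C$. By (F2), $Y\in\theta^\perp$. The isometry $U\coloneqq H(it)F(it)$ satisfies
\begin{equation}
YU=U\big(\Lambda-a(t)I+O(s)\big)+(I-UU^\dagger)YU.
\end{equation}
When we sum over the calls, the $m$ contributions of the last term have mutually orthogonal ranges. Since also $ms\le\sqrt m$, we obtain
\begin{equation}\label{eq:intertwine}
\big\|\bar YU^{\otimes m}-U^{\otimes m}(\bar\Lambda-ma(t))\big\|\le C\sqrt m.
\end{equation}

Let $\omega_t$ be the input state of the round when all earlier calls are replaced by $U$. The vectors $\Theta(it)$ and $\Psi(it)$ have the same marginal on the environments, since $e^{itL/2}$ is a unitary of the discriminator. By~\eqref{eq:close} and~\eqref{eq:concentration}, the expectation of $e^{i\tau\bar Y}$ in this marginal is within $1/10+C/C_1$ of one. By~\eqref{eq:intertwine} and Duhamel's formula, it is within $C\tau\sqrt m\le C/C_1$ of $\tr[\omega_te^{i\tau(\bar\Lambda-ma(t))}]$. For large $C_1$, we conclude that
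\begin{equation}
\big|\tr[\omega_{t_\pm}e^{i\tau\bar\Lambda}]-e^{i\tau ma(t_\pm)}\big|\le\tfrac12.
\end{equation}
The two phases are opposite, so $\|\omega_{t_+}-\omega_{t_-}\|_1\ge1$.

\emph{Step 4: this requires many earlier calls.} By Lemma~\ref{lem:deform}(iii), the channel defined by $U$ is also defined by the smooth family of isometries
\begin{equation}
U_t\coloneqq e^{itD/2}\big(I+G(it)^{-\dagger}Y_1G(it)^{-1}\big)^{1/2}F(it).
\end{equation}
By (F3), $U_t^\dagger\dot U_t=O(|t|+s)$, and therefore $U_{t_-}^\dagger U_{t_+}=I+O(t_0^2)$. Each call thus changes the overlap of the two purified runs by at most $Ct_0^2$. Hence
\begin{equation}
1\le\|\omega_{t_+}-\omega_{t_-}\|_1^2\le Ck't_0^2=\frac{CC_1^2}{c_1}\,\frac{k'\delta}m,
\end{equation}
which proves~\eqref{eq:growth}.
\end{proof}

We can now bound the deficit
\begin{equation}
\Delta_{n,r}(\eps)\coloneqq nD+\sqrt{nv}\,\Phi^{-1}(\eps)+\log\beta_{n,r}(\eps).
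\end{equation}

\begin{prop}[Converse]\label{prop:converse}
For all large $n$ and all $r$, we have $\Delta_{n,r}(\eps)\ge c\,(n/\log n)^{1/(r+2)}-C\log^6n$.
\end{prop}

\begin{proof}
Take an $r$-round protocol with $\bE_\cN Q\ge1-\eps$ and $\bE_\cM Q=e^{-\gamma}$, and write $\gamma=nD+\sqrt{nv}\,\Phi^{-1}(\eps)-\Delta$. For $Z_n\coloneqq(I+e^\gamma Q)/2$ we have $L_0\le0$ and $\bP_\cN(L_n\ge\gamma-\log2)\ge1-\eps$. Proposition~\ref{prop:gauss} between the times $0$ and $n$ gives $\Delta\ge-2\kappa_n$.

We may assume $\Delta\le\sqrt n$. Put $\delta\coloneqq\max\{\Delta,0\}+\kappa_n+1$ and $k\coloneqq\lfloor c_0n/\log n\rfloor$, and compare
\begin{equation}
\ell\coloneqq L_k-kD\qquad\text{with}\qquad\ell^*\coloneqq\sqrt{kv}\,\xi+\kappa_n.
\end{equation}
We choose $c_0$ so small that $\bP(|\ell^*|>\sqrt n/2)\le n^{-2}$. Proposition~\ref{prop:gauss} between the times $0$ and $k$ shows that $d(x)\coloneqq\bP(\ell^*\ge x)-\bP_\cN(\ell\ge x)\ge-n^{-2}$ for all $x$. Between the times $k$ and $n$, it shows that
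\begin{equation}
\bE_\cN f(\ell)\ge1-\eps-n^{-2},\qquad\text{where}\quad f(x)\coloneqq\Phi\bigg(\frac{x+\delta-\sqrt{nv}\,\Phi^{-1}(\eps)}{\sqrt{(n-k)v}}\bigg).
\end{equation}
On the other hand, $\bE f(\ell^*)\le1-\eps+C\delta/\sqrt n$. Thus $\int f'(x)d(x)\,dx\le C\delta/\sqrt n$. Since $f'\ge c/\sqrt n$ on $[-\sqrt n,\sqrt n]$, we get
\begin{equation}
\int_{-\sqrt n}^{\sqrt n}|d(x)|\,dx\le C\delta.
\end{equation}
Restricting this integral to $x\le-\sqrt n/2$ also gives $\bP_\cN(\ell<-\sqrt n)\le C\delta/\sqrt n$.

Now let $s\coloneqq n^{-1/2}$. Splitting the following integral at $\pm\sqrt n$, and using the Gaussian tail of $\ell^*$ on the right, we find
\begin{equation}
\bE e^{s\ell^*}-\bE_\cN e^{s\ell}=\int se^{sx}d(x)\,dx\le Cs\delta.
\end{equation}
Since $\bE e^{s\ell^*}\ge e^{ks^2v/2}$, the first $k$ calls and the observable $L_k$ satisfy the hypotheses of Proposition~\ref{prop:rounds}, with $C\delta$ in place of $\delta$. These calls occupy at most $r$ rounds. Hence $\delta\ge ck^{1/(r+2)}$, and the claim follows.
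\end{proof}

\section{The hierarchy of rounds}\label{sec:main}

\subsection{A matching protocol}

\begin{prop}[Achievability]\label{prop:achieve}
For all large $n$ and all $r$, we have $\Delta_{n,r}(\eps)\le Cr\,n^{1/(r+2)}$.
\end{prop}

\begin{proof}
Put $\nu\coloneqq n^{1/(r+2)}$ and note that $\log n\le3r\nu$. It suffices to treat $\nu\ge5$. Indeed, the largest $r$ with this property already gives a deficit $O(\log n)$, and $\Delta_{n,r}$ is non-increasing in $r$. We use the round sizes $m_j=\lceil\nu^{j+2}\rceil$ for $j<r$. The last round contains the remaining $m_r\ge n/2$ calls.

\emph{A single call.} Let $|\psi_t\rangle_{RA}$ be the canonical purification of $\rho_t$, with $|R|=|A|$, and fix a purification $|\theta\rangle_{RBE}$ of $\theta$. By (F2), there is a unique unitary $U_t$ on $RB$ with $U_tF(it)|\psi_t\rangle=|\theta\rangle$, and it is continuous in $t$. Prepare $\psi_t$, call the channel, and apply $U_t$. The resulting vector is
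\begin{equation}\label{eq:call}
T(it)^{-1}|\theta\rangle\quad\text{under }\cM,\qquad|\chi_t\rangle\coloneqq e^{itD/2}G(it)^{-1}|\theta\rangle\quad\text{under }\cN.
\end{equation}
The marginal of $\chi_t$ on $RB$ differs from that of $|\theta\rangle$ by $U_t(\cN-\cN_t)(\psi_t)U_t^\dagger$. This has a non-zero derivative at $t=0$, by (R2) and $\rho_0>0$. So there are a projection $\Pi$ on $RB$ and a number $x_0>0$ such that $\varpi(t)\coloneqq\|\Pi\chi_t\|^2$ satisfies $|\varpi'|\ge c$ on $[-2x_0,2x_0]$.

Let $\alpha(t,h)\coloneqq\langle\chi_t,\chi_{t+h}\rangle$ and $\alpha_0(h)\coloneqq e^{ihD/2-vh^2/8}$. By Lemma~\ref{lem:moments}, these functions have the same Taylor polynomial of degree two at $(0,0)$. Moreover, $\alpha(t,0)=1$ and $|\alpha|\le1$. After decreasing $x_0$, we therefore have
\begin{equation}\label{eq:alpha}
|\alpha(t,h)-\alpha_0(h)|\le C|h|(t^2+h^2),\qquad|\alpha(t,h)|\le e^{-vh^2/16}\qquad\text{for }|t|,|h|\le2x_0.
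\end{equation}

\emph{The protocol.} The discriminator keeps a particle on the line, with position $x$ and momentum $y=-2i\partial_x$. They also keep a classical estimate $z$ of the position, initially zero. The initial wave function is
\begin{equation}
\phi(x)\propto\sinc^2(qx)\sinc^p(x),\qquad q\coloneqq\nu+\log n,\qquad p\coloneqq\lceil C_2\log n\rceil,
\end{equation}
where $\sinc x=(\sin x)/x$. Its momentum is supported in $[-Cq,Cq]$, and $\int x^2\phi^2\le C/q^2$. For large $C_2$, its weight outside $[-x_0/2,x_0/2]$ is at most $n^{-2}$.

Each call is made as in~\eqref{eq:call} with $t=x-z$, coherently controlled on $x$. It is followed by the measurement $\{\Pi,I-\Pi\}$. All inputs of a round can be prepared before its first call. After the round, $z$ is replaced by the point $z'\in[-x_0,x_0]$ for which $\varpi(z'-z)$ is closest to the observed frequency of $\Pi$ in that round. At the end, the discriminator measures $y$ and decides for $\cN$ if $y\ge\gamma$.

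\emph{Type II error.} Let $o$ be a string of outcomes, with projections $\Pi_{o_i}$, and let $z_i$ be the estimate used in call $i$. Under $\cM$, the corresponding wave function is
\begin{equation}
\phi(x)\bigotimes_{i=1}^n\Pi_{o_i}T\big(i(x-z_i)\big)^{-1}|\theta\rangle.
\end{equation}
By the Paley--Wiener theorem, $e^{y/2}$ acts on it by the continuation $x\mapsto x-i$. This moves every $T$ to the right line, where it is a unitary on $E$. Summing the squared norms over $o$ gives $\bE_\cM e^y=\|e^{y/2}\phi\|^2\le e^{Cq}$. So the type~II error is at most $e^{Cq-\gamma}$.

\emph{Type I error.} For the analysis, multiply $\phi$ by a fixed smooth cutoff that equals one on $[-x_0/2,x_0/2]$ and is supported in $[-x_0,x_0]$, and normalize. This changes all probabilities by $O(1/n)$. Let $\Psi_o^j(x)$ be the wave function under $\cN$ after $j$ rounds with outcomes $o$, and let $z(o)$ be the updated estimate. Define
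\begin{equation}
\eta_j\coloneqq\sum_o\int(x-z(o))^2\|\Psi_o^j(x)\|^2dx,\qquad\varphi_j(h)\coloneqq\sum_o\int\langle\Psi_o^j(x),\Psi_o^j(x+h)\rangle\,dx.
\end{equation}
Given $x$ and the past, the outcomes of a round are independent, with success probability $\varpi(x-z)$. Hence $\eta_j\le C/m_j$ for $j\ge1$. Also $\eta_0\le C/q^2$, so that $m_j\eta_{j-1}\le C\nu$ for every round.

The function $\varphi_j(h)$ is the expectation of $e^{ihy/2}$. It vanishes for $|h|>2x_0$, and $|\varphi_0(h)-1|\le Cq|h|$. We obtain $\varphi_j$ from the expression for $\varphi_{j-1}$ by inserting the factor $\alpha(x-z(o),h)^{m_j}$. Using~\eqref{eq:alpha} and $2|\langle\Psi,\Psi'\rangle|\le\|\Psi\|^2+\|\Psi'\|^2$, we get
\begin{equation}
|\varphi_j(h)-\alpha_0(h)^{m_j}\varphi_{j-1}(h)|\le Cm_j|h|\,(\eta_{j-1}+h^2)\,e^{-(m_j-1)vh^2/16}.
\end{equation}
We sum these errors, each multiplied by the factors $|\alpha_0|^{m_i}$ of the later rounds. Since $m_r\ge n/2$,
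\begin{equation}
|\varphi_r(h)-\alpha_0(h)^n|\le C|h|\,(r\nu+nh^2)\,e^{-cnh^2}.
\end{equation}
By Fourier inversion, the distribution function of $y$ differs from that of $nD+\sqrt{nv}\,\xi$ by at most $\int|\varphi_r-\alpha_0^n|\,dh/|h|\le Cr\nu/\sqrt n$. Here $r\nu=O(n^{1/3})$. The threshold $\gamma=nD+\sqrt{nv}\,\Phi^{-1}(\eps)-Cr\nu$ therefore has type~I error at most $\eps$, which completes the proof.
\end{proof}

\subsection{Stein's lemma with rounds}

\begin{theorem}\label{thm:main}
Let $(\cN,\cM)$ be a regular pair and $\eps\in(0,1)$. Then $D=D^{\mathcal A}(\cN\|\cM)$, and there are $c,C>0$ such that, for all large $n$ and all $1\le r\le n$,
\begin{equation}
c\Big(\frac n{\log n}\Big)^{\frac1{r+2}}-C\log^6n\;\le\;nD+\sqrt{nv}\,\Phi^{-1}(\eps)+\log\beta_{n,r}(\eps)\;\le\;Cr\,n^{\frac1{r+2}}.
\end{equation}
For unrestricted adaptive protocols, the middle expression lies between $-C\log^6n$ and $C\log n$.
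\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:converse} and~\ref{prop:achieve}. For the last claim, use $r=\lceil\log n\rceil$ in the upper bound. Dividing by $n$ and comparing with~\eqref{eq:amortized} identifies $D$.
\end{proof}

The following consequences are immediate.

\begin{corollary}\label{cor:hierarchy}
For a regular pair, $\eps\in(0,1)$, and every fixed $r$,
\begin{equation}
\frac{\beta_{n,r}(\eps)}{\beta_{n,r+1}(\eps)}=\exp\big(n^{1/(r+2)+o(1)}\big),\qquad\frac{\beta_{n,1}(\eps)}{\beta_{n,n}(\eps)}=\exp\big(n^{1/3+o(1)}\big).
\end{equation}
A number of rounds of order $\log n/\log\log n$ is necessary and sufficient for the deficit to be at most polylogarithmic in $n$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Two qubit measurements}

Let $\mathsf X$ and $\mathsf Z$ be the Pauli matrices, and put
\begin{gather}
P_0=\diag(\tfrac56,\tfrac13),\qquad P_1=\diag(\tfrac16,\tfrac23),\qquad S=P_0+4P_1=\diag(\tfrac32,3),\\
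O_0=\mathsf X,\qquad O_1=\tfrac1{13}(5\mathsf X-12\mathsf Z),\qquad O_{j\pm}=I\pm\tfrac13O_j.
\end{gather}
Let $\cN$ and $\cM$ be the measurements with outcomes $(j,\pm)$, $j\in\{0,1\}$, and effects
\begin{equation}\label{eq:example}
N_{j\pm}=\tfrac12P_j^{1/2}O_{j\pm}P_j^{1/2},\qquad M_{j\pm}=\tfrac12\,4^jP_jS^{-1}.
\end{equation}
The first is a weak measurement of $\mathsf Z$ followed by a noisy measurement of $O_j$. The second is a noisy measurement of $\mathsf Z$ together with a random sign.

\begin{prop}\label{prop:example}
The pair~\eqref{eq:example} is regular, and $D=\frac13\log2$.
\end{prop}

\begin{proof}
All effects are invertible, and hence so are both Choi operators. Let $E$ consist of a copy of the outcome and a qubit. Define
\begin{equation}
F(w)=\sum_{j,\pm}|j\pm\rangle|j\pm\rangle\otimes K_{j\pm}(w),\qquad K_{j\pm}(w)=\frac{2^{jw}}{\sqrt2}\,O_{j\pm}^{(1-w)/2}P_j^{1/2}S^{-w/2},
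\end{equation}
and $W=F(1)$. Then $T(w)$ is block diagonal with blocks $K_{j\pm}(w)K_{j\pm}(1)^{-1}$. It is entire, and it is bounded with bounded inverse on every vertical strip. The operator $K_{j\pm}^\dagger K_{j\pm}$ equals $S^{it/2}N_{j\pm}S^{-it/2}$ at $w=it$ and $M_{j\pm}$ at $w=1+it$. This gives (F1).

For (F2), take
\begin{equation}
\rho_t=S^{it/2}\rho\,S^{-it/2},\qquad\rho=\frac1{56}\begin{pmatrix}16&15\\15&40\end{pmatrix}.
\end{equation}
The traceless part of $P_j^{1/2}\rho P_j^{1/2}$ is a multiple of $O_j$. Hence $K_{j\pm}(it)\rho_tK_{j\pm}(it)^\dagger$ does not depend on $t$.

For (F3), we compute
\begin{align}
-2V^\dagger F'(0)&=\big(\log S-P_1\log4\big)+\frac12\sum_{j,\pm}P_j^{1/2}\big(O_{j\pm}\log O_{j\pm}\big)P_j^{1/2}\\
&=\big(\log3-\tfrac43\log2\big)I+\big(\tfrac53\log2-\log3\big)I=\big(\tfrac13\log2\big)I.
\end{align}
Condition (R2) holds because neither $\rho$ nor $N_{0+}$ commutes with $S$.

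For (R1), suppose that $\hN_t(\rho_t')$ is a Hermitian operator that does not depend on $t$. Put $\Lambda_j(t)\coloneqq P_j^{1/2}S^{-it/2}\rho_t'S^{it/2}P_j^{1/2}$. Then $\Lambda_j(t)=O_{j\pm}^{it/2}\Lambda_j(0)O_{j\pm}^{-it/2}$ for both signs. Up to scalars, $\log O_{j+}$ and $\log O_{j-}$ are opposite multiples of $O_j$, so $[O_j,\Lambda_j(0)]=0$. For $j=0$, this forces $\rho_0'$ to be real with diagonal $(16x,40x)$ for some $x$. For $j=1$, it then forces the off-diagonal entry to be $15x$. Hence $\rho_0'$ is a multiple of $\rho$.
\end{proof}

\subsection{Stability under perturbations}

We finally show that the example needs no fine tuning. The proof also explains the origin of frames: they are extremal functions for complex interpolation.

\begin{prop}\label{prop:open}
For fixed $A$ and $B$, the regular pairs form an open subset of the set of all pairs of channels. In particular, Theorem~\ref{thm:main} and Corollary~\ref{cor:hierarchy} hold for all pairs sufficiently close to~\eqref{eq:example}.
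\end{prop}

\begin{proof}
\emph{Step 1: extremal functions.} Consider any pair for which $\cM$ has an invertible Choi operator, with a Stinespring isometry $V=T_\cN W$ of $\cN$. Equip $\cL(E)$ with the norms $|T|_0\coloneqq\|TW\|$ and $|T|_1\coloneqq\|T\|$, so that $|T|_0\le|T|_1\le C|T|_0$. Call a bounded holomorphic function \emph{feasible} if it lies in the unit ball of $|\cdot|_0$ on the left line and in that of $|\cdot|_1$ on the right line. The values of feasible functions at $s$ form the unit ball of the interpolation norm $|\cdot|_s$; this set is closed by Montel's theorem. Define \emph{dual feasible} functions in the same way from the dual norms for the pairing $\tr[ST]$.

By Calder\'on's duality theorem~\cite{Calderon64}, the dual of $|\cdot|_s$ is the interpolation norm of the dual norms. So there are a feasible $T$ and a dual feasible $S$ with $T(s)=T_\cN/|T_\cN|_s$ and $\tr[S(s)T(s)]=1$. By the maximum principle, $\tr[ST]\equiv1$.

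We record what this identity implies for any feasible $T$ and dual feasible $S$. Put $F=TW$, and define $X:BE\to A$ by $S=\tr_B[WX]$, so that $\tr[ST]=\tr[XF]$. On the left line, $\|X\|_1\le1$, $\|F\|\le1$, and $\tr[XF]=1$. The singular value decomposition of $X$ then shows that $\rho_t\coloneqq XF$ is a state, that $F$ is isometric on its support, and that
\begin{equation}\label{eq:slack}
X=\rho_tF^\dagger=(FXF)^\dagger,\qquad TS=\tr_B[F\rho_tF^\dagger].
\end{equation}
On the right line, the same argument gives $TS\ge0$, and $T$ is unitary wherever $S$ is invertible. Hence $TS$ is a constant state. By~\eqref{eq:slack} and Morera's theorem, the formula $X(w)=(FXF)(-\bar w)^\dagger$ extends $X$, and thus $S$, to $|\re w|<1$. The bounds on this extension are uniform in $s$ and locally uniform in the pair.

The function $g(w)\coloneqq\tr[X(w)V]$ satisfies $|g(0)|\le1$ and $g(s)=|T_\cN|_s\le C^s$. Iterating Lemma~\ref{lem:interp} through a protocol gives $\bE_\cN Q\le|T_\cN|_s^{2n}(\bE_\cM Q)^s$. Therefore
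\begin{equation}\label{eq:g}
g(s)\ge1+\tfrac s2D^{\mathcal A}(\cN\|\cM).
\end{equation}

\emph{Step 2: convergence.} Now let $(\cN,\cM)$ be regular, with frame $T$ and associated $F,V,\theta,D$. Take pairs converging to it, with isometries $V_k\to V$ and $W_k\to W$, and take any $s_k\to0$. Let $T_k,S_k$ be the functions of Step~1, and let $S$ be a subsequential limit of $S_k$, locally uniformly on $|\re w|<1$. It is dual feasible for $(\cN,\cM)$. By~\eqref{eq:g} and lower semicontinuity of $D^{\mathcal A}$, its function $g$ satisfies $g(0)=1$ and $\re g'(0)\ge D/2$.

Since $g(0)=1$, we have $X(0)=\rho V^\dagger$ for a state $\rho$. Hence $f\coloneqq\tr[ST]$ satisfies $|f|\le1$ on the strip, $f(0)=1$, and $\re f'(0)=\re g'(0)-D/2\ge0$. By Hopf's lemma, $f\equiv1$. Step~1 now shows that $TS$ is a constant state in the range of every $\hN_t$. By (R1), $S=T^{-1}\theta$. Thus $S_k\to T^{-1}\theta$, and the constants $\theta_k=T_k(s_k)S_k(s_k)$ converge to $\theta>0$.

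\emph{Step 3: frames for nearby pairs.} By Step~2, for every pair close to $(\cN,\cM)$ and all small $s$, the extremal functions $\widetilde T,\widetilde S$ have a product $\widetilde\theta\ge\theta/2$. So $\widetilde T^{-1}=\widetilde S\widetilde\theta^{-1}$ extends to a bounded holomorphic function on $|\re w|<1$. By Cauchy's estimate, $\widetilde T$ extends boundedly to a uniform neighbourhood of the left line. It is unitary on the right line and extends across it by reflection. The second identity in~\eqref{eq:slack} and $|E|=|A||B|$ force $\widetilde\rho_t$ to have full rank, so $\widetilde F(it)$ is an isometry.

Let $s\to0$ along a subsequence, with the nearby pair fixed. The limit satisfies (F1) and (F2). Before the limit, both $\widetilde F(0)$ and $\widetilde F(s)$ are multiples of isometries. So in the limit, the Hermitian part of $\widetilde F(0)^\dagger\widetilde F'(0)$ is a scalar. This operator is Hermitian by (F1), which gives (F3).

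By Step~2, the frames so obtained converge to $T$, locally uniformly near the left line, as the pair tends to $(\cN,\cM)$. Hence (R2) persists. Finitely many of the spaces $\cK_t$ already span a space of codimension one, and they depend continuously on the frame. Hence (R1) persists as well.
\end{proof}

\section{Conclusion \& Outlook}\label{sec:conclusion}

For regular pairs of channels, we determined the logarithm of the optimal adaptive type~II error up to polylogarithmic terms. We found that a fixed number $r$ of rounds loses $n^{1/(r+2)}$, up to a logarithmic factor. The equality of the amortized and regularized relative entropies thus conceals an infinite strict hierarchy of strategies, which is present for two qubit measurements and survives arbitrary small perturbations.

Several questions remain. Almost every pair of channels has a non-additive relative entropy~\cite{XF26}, and we expect that almost every pair is regular, but we have only shown that regularity is an open condition that can be met. It would also be good to remove the logarithm from the converse and to find the constant in front of $n^{1/(r+2)}$. Finally, our proofs do not cover singular Choi operators, or protocols whose round sizes depend on earlier outcomes.

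\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

The argument is a Lindeberg step. Positivity is restored by a localization of the kind used for the sharp G\aa rding inequality.

\emph{Step 1: comparable operators.} Let $Z_R\coloneqq\tr_BZ$. We have $Z\le|B|Z_R$, and $cZ_R\le\cM^\dagger(Z)\le|B|Z_R$ because the Choi operator of $\cM$ is invertible. Replace $Z$ by $Z+Z_R/n$. This increases $u_\sigma(\log Z)$, and it increases $\cM^\dagger(Z)$ by at most a factor $1+C/n$. So it suffices to prove the lemma without the term $C/n$, assuming that both $Z$ and $\cM^\dagger(Z)$ lie between $Z_R/n$ and $CZ_R$ for some $Z_R>0$ on $R$.

Put $L\coloneqq\log Z$, $L'\coloneqq\log\cM^\dagger(Z)+D$, and $V(z)\coloneqq e^{zL}Ve^{-zL'}$. Since $V$ commutes with $Z_R$, the L\"owner--Heinz inequality gives
\begin{equation}
\|V(z)\|\le e^{K|\re z|}\qquad\text{for }|\re z|\le1/2.
\end{equation}
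Cauchy's estimate then gives $\|V^{(j)}(z)\|\le CK^j$ for $|\re z|\le1/K$ and $j\le3$. Let $V_j\coloneqq V^{(j)}(0)$, and define the Hermitian operators $X_1\coloneqq V^\dagger V_1$ and $X_2\coloneqq V_1^\dagger V_1-v$. They satisfy
\begin{equation}\label{eq:X}
V^\dagger V_2=v+X_2+[L',X_1],\qquad\|e^{\pm L'/K}X_je^{\mp L'/K}\|\le CK^j.
\end{equation}
For real $s$ with $|s|\le1/K$, we therefore have
\begin{equation}
e^{-sL'/2}\cN^\dagger(Z^s)e^{-sL'/2}=V(s/2)^\dagger V(s/2)=I+sX_1+\tfrac{s^2}2(v+X_2)+O(K^3|s|^3).
\end{equation}
The two inequalities of Proposition~\ref{prop:renyi} now become
\begin{equation}\label{eq:positivity}
X_1\pm\tfrac s2X_2\le CK^3s^2\qquad\text{for }0<s\le1/K.
\end{equation}

\emph{Step 2: multipliers.} Let $L_1,L_2$ be Hermitian. For a function $f(x,y)$ and an operator $X$, let $f\circ X$ be obtained by multiplying the block of $X$ between the eigenvalues $x$ of $L_1$ and $y$ of $L_2$ by $f(x,y)$. Suppose that
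\begin{equation}
\|e^{\pm L_1/K}Xe^{\mp L_2/K}\|\le a,\qquad|\partial_x^i\partial_y^jf|\le a'K^{-i-j}e^{|x-y|/2K}\quad\text{for }i,j\in\{0,1\}.
\end{equation}
We claim that $\|f\circ X\|\le Caa'$. To see this, cut the real line into intervals of length $K$. The block of $X$ between intervals $k$ and $l$ has norm at most $Cae^{-|k-l|}$. On the corresponding square, write $f$ as its value at a corner plus integrals of $\partial_xf$, $\partial_yf$, and $\partial_x\partial_yf$ against indicators of rectangles. This shows that the block of $f\circ X$ has norm at most $Caa'e^{-|k-l|/2}$. Summing over the diagonals proves the claim.

\emph{Step 3: Taylor expansion.} Write $u\coloneqq u_\sigma$, $g\coloneqq\sqrt{u'+n^{-5}}$, and $\zeta\coloneqq K/\sigma\le K^{-2}$. For every fixed $j\ge0$,
\begin{equation}\label{eq:slow}
|u^{(j+1)}|\le C\zeta^jg^2.
\end{equation}
For a Gaussian density in place of $u'$, this follows by distinguishing $|x|\le K\sigma$ from $|x|>K\sigma$. The bound is preserved by convolution with the logistic density. In particular, $\log g$ is Lipschitz with constant $C\zeta$, which is much smaller than $1/K$.

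Call an operator \emph{negligible} if it has the form $g(L')Yg(L')$ with $\|Y\|\le CK^3\zeta^2$. We have
\begin{equation}
u(L)V=Vu(L')+V_1u'(L')+\tfrac12V_2u''(L')+f\circ V,
\end{equation}
where $f(x,y)=\frac12(x-y)^3\int_0^1(1-t)^2u'''(y+t(x-y))\,dt$. By Step~2 and~\eqref{eq:slow},
\begin{equation}
\|g(L)^{-1}(f\circ V)g(L')^{-1}\|\le CK^3\zeta^2,\qquad\|g(L)Vg(L')^{-1}\|\le C.
\end{equation}
Thus $V^\dagger(f\circ V)$ is negligible. By~\eqref{eq:X}, the operator $\cN^\dagger(u(L))$ equals
\begin{equation}\label{eq:taylor}
u(L')+\tfrac v2u''(L')+\big[u'(y)+\tfrac12(x-y)u''(y)\big]\circ X_1+\tfrac12u''(y)\circ X_2
\end{equation}
up to a negligible operator.

\emph{Step 4: positivity.} Take $s=C\zeta$ with $C$ so large that $|u''|\le sg^2/2$. Define $g_\pm>0$ by $g_\pm^2=\frac12(g^2\pm u''/s)$. Then $|g_\pm^{(j)}|\le C\zeta^jg$. By~\eqref{eq:positivity},
\begin{equation}\label{eq:garding}
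\sum_\pm g_\pm(L')\big(X_1\pm\tfrac s2X_2\big)g_\pm(L')\le CK^3\zeta^2g(L')^2.
\end{equation}
On the left side, the multiplier of $X_1$ is $\sum_\pm g_\pm(x)g_\pm(y)$. Its first-order Taylor polynomial at $x=y$ is $u'(y)+n^{-5}+\frac12(x-y)u''(y)$. The multiplier of $X_2$ is $\frac s2\sum_\pm\pm g_\pm(x)g_\pm(y)$, whose value at $x=y$ is $\frac12u''(y)$. After division by $g(x)g(y)$, the two Taylor remainders satisfy the hypothesis of Step~2 with $a'=CK^2\zeta^2$ and $a'=CK\zeta^2$, respectively. By~\eqref{eq:X}, both contribute negligible operators. Comparing~\eqref{eq:taylor} with~\eqref{eq:garding} gives
\begin{equation}\label{eq:almost}
\cN^\dagger(u(L))\le u(L')+\tfrac v2u''(L')+CK^3\zeta^2g(L')^2+CKn^{-5}.
\end{equation}

Finally, \eqref{eq:slow} shows for $0\le d\le1$ that
\begin{equation}
u_{\sqrt{\sigma^2+v}}(x+d)=\bE\,u(x+d+\sqrt v\,\xi)\ge u(x)+\tfrac v2u''(x)+\big(\tfrac d2-C\zeta^2\big)g(x)^2-n^{-5}.
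\end{equation}
Choosing $d$ to be a large multiple of $K^3\zeta^2=K^5/\sigma^2$ and inserting this into~\eqref{eq:almost} proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{HP91} F.~Hiai and D.~Petz, The proper formula for relative entropy and its asymptotics in quantum probability, Commun. Math. Phys. 143, 99 (1991).

\bibitem{ON00} T.~Ogawa and H.~Nagaoka, Strong converse and Stein's lemma in quantum hypothesis testing, IEEE Trans. Inf. Theory 46, 2428 (2000).

\bibitem{TH13} M.~Tomamichel and M.~Hayashi, A hierarchy of information quantities for finite block length analysis of quantum tasks, IEEE Trans. Inf. Theory 59, 7693 (2013).

\bibitem{Li14} K.~Li, Second-order asymptotics for quantum hypothesis testing, Ann. Statist. 42, 171 (2014).

\bibitem{CDP08} G.~Chiribella, G.~M. D'Ariano, and P.~Perinotti, Memory effects in quantum channel discrimination, Phys. Rev. Lett. 101, 180501 (2008).

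\bibitem{HHLW10} A.~W. Harrow, A.~Hassidim, D.~W. Leung, and J.~Watrous, Adaptive versus nonadaptive strategies for quantum channel discrimination, Phys. Rev. A 81, 032339 (2010).

\bibitem{SHW22} F.~Salek, M.~Hayashi, and A.~Winter, Usefulness of adaptive strategies in asymptotic quantum channel discrimination, Phys. Rev. A 105, 022419 (2022).

\bibitem{Hayashi09} M.~Hayashi, Discrimination of two channels by adaptive methods and its application to quantum system, IEEE Trans. Inf. Theory 55, 3807 (2009).

\bibitem{WBHK} M.~M. Wilde, M.~Berta, C.~Hirche, and E.~Kaur, Amortized channel divergence for asymptotic quantum channel discrimination, Lett. Math. Phys. 110, 2277 (2020), arXiv:1808.01498.

\bibitem{WW19} X.~Wang and M.~M. Wilde, Resource theory of asymmetric distinguishability for quantum channels, Phys. Rev. Research 1, 033169 (2019).

\bibitem{FFRS20} K.~Fang, O.~Fawzi, R.~Renner, and D.~Sutter, Chain rule for the quantum relative entropy, Phys. Rev. Lett. 124, 100501 (2020).

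\bibitem{FF21} H.~Fawzi and O.~Fawzi, Defining quantum divergences via convex optimization, Quantum 5, 387 (2021).

\bibitem{GJL26} M.~Gao, Z.~Ji, and C.~Liu, Quantum channel Stein's lemma with an exponential strong converse, arXiv:2609.27196.

\bibitem{WY26} J.~Wang and Y.~Yang, Continuity of regularized channel R\'enyi divergences, arXiv:2609.28635.

\bibitem{SS26} L.~Schmitt and D.~Sutter, The regularized channel R\'enyi divergence is continuous, arXiv:2609.29885.

\bibitem{ZW26} C.~Zhu and X.~Wang, Quantum channel Stein theorem beyond definite causal order, arXiv:2609.30268.

\bibitem{BDSW24} B.~Bergh, N.~Datta, R.~Salzmann, and M.~M. Wilde, Parallelization of adaptive quantum channel discrimination in the non-asymptotic regime, IEEE Trans. Inf. Theory 70, 2617 (2024).

\bibitem{XF26} Y.~Xu and K.~Fang, Finite attainment and efficient computation of regularized quantum channel relative entropy, arXiv:2611.02425.

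\bibitem{WSA20} A.~B. Wagner, N.~V. Shende, and Y.~Altu\u{g}, A new method for employing feedback to improve coding performance, IEEE Trans. Inf. Theory 66, 6660 (2020).

\bibitem{Beigi13} S.~Beigi, Sandwiched R\'enyi divergence satisfies data processing inequality, J. Math. Phys. 54, 122202 (2013).

\bibitem{Gour26} G.~Gour, Failure of the asymptotic equipartition property for quantum channels, arXiv:2609.15004.

\bibitem{Lempert81} L.~Lempert, La m\'etrique de Kobayashi et la repr\'esentation des domaines sur la boule, Bull. Soc. Math. France 109, 427 (1981).

\bibitem{Aberg14} J.~\AA berg, Catalytic coherence, Phys. Rev. Lett. 113, 150402 (2014).

\bibitem{SSP14} P.~Skrzypczyk, A.~J. Short, and S.~Popescu, Work extraction and thermodynamics for individual quantum systems, Nat. Commun. 5, 4185 (2014).

\bibitem{WM57} N.~Wiener and P.~Masani, The prediction theory of multivariate stochastic processes, I, Acta Math. 98, 111 (1957).

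\bibitem{Calderon64} A.~P. Calder\'on, Intermediate spaces and interpolation, the complex method, Studia Math. 24, 113 (1964).

\end{thebibliography}

\end{document}
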